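# The Approximation Threshold for Heat Exchanger Networks with Fixed Topology and Linear Area Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper addresses the question of how closely the global optimum of a heat exchanger network with fixed topology can be approximated in polynomial time. Linear area costs, constant heat capacity flowrates, given inlet temperatures and isothermal mixing are assumed, with arithmetic or logarithmic mean driving forces. The type of an exchanger consists of its cost coefficient and an interval that contains its temperature differences over the feasible region. For every finite set of types an explicit constant $K$ is given such that one convex NLP yields a lower bound and a feasible design within a factor $K$ of each other. For rational types it is shown that no smaller factor can be guaranteed in polynomial time unless P = NP. When the cost coefficients are equal and the common interval has ends in the ratio $\kappa$, the constant is $(1+\kappa)^2/(4\kappa)$. In that same case the exact convex hulls of the individual exchangers can be in error by a factor arbitrarily close to $\kappa$.

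## Introduction

Quesada and Grossmann (1992) formulated the optimization of a heat exchanger network with fixed topology as the minimization of a sum of linear fractional terms over a polytope. They bounded the load, driving force and area of each exchanger, built convex underestimators from these bounds, and closed the remaining gap by branch and bound. The initial lower bounds in their examples were good. This raises the question of what such a preanalysis can guarantee. Given the ranges of the driving forces, how tight can a lower bound be if it has to be computed in polynomial time?

The estimators for a single term have since been improved, up to convex envelopes, by Zamora and Grossmann (1999), Tawarmalani and Sahinidis (2001) and Locatelli and Schoen (2014). Mistry and Misener (2016) treated the logarithmic mean, and He *et al.* (2023) studied the joint convexification of several ratios. Matsui (1996) proved that sums of linear ratios are NP-hard to minimize, and Furman and Sahinidis (2001) proved that network synthesis is NP-hard. Performance guarantees are available for the minimum number of matches (Letsios *et al.*, 2018). For the pooling problem, nearly matching positive and negative results were found by Dey and Gupte (2015); see also the survey by Letsios *et al.* (2020). No result of this kind appears to have been reported for the area cost of a network.

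This paper determines the best possible factor exactly. It is attained by a convex problem that couples all the exchangers through one inequality (Property 3). Convexifying the exchangers one at a time does not attain it in general (Property 5), and improving on it is NP-hard (Property 7).

Several ingredients are known. The coupling inequality comes from the balance of entransy dissipation (Guo *et al.*, 2007; Cheng and Liang, 2012). The advantage of evenly distributed driving forces underlies the work of Nishimura (1980) and Tondeur and Kvaalen (1987), and the area targets of Linnhoff and Ahmad (1990). Redundant equations were used to tighten relaxations by Liberti and Pantelides (2006) and Ruiz and Grossmann (2011). The number $(1+\kappa)^2/(4\kappa)$ is the constant in the inequality of Kantorovich (1948). The contribution here is the guarantee for general types and the proof that it cannot be improved.

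## Mathematical model

Consider a network of $n$ exchangers embedded in the stagewise superstructure of Yee and Grossmann (1990). Each process stream $s$ has a constant heat capacity flowrate $F_s$ and a given inlet temperature. Its outlet temperature may be fixed or free. If a stream is split, all its branches leave the stage at the same temperature. In each exchanger of the subset $EU$, one side is a utility with given inlet and outlet temperatures.

All temperatures are then affine functions of the heat loads $Q_i$. Let $\Delta T_i$ be the arithmetic mean of the two terminal temperature differences of exchanger $i$. The problem is

$$\min_{Q\in\Omega}\; C(Q)=\sum_{i=1}^n w_i\frac{Q_i}{\Delta T_i}+\sum_{i\in EU}d_iQ_i \tag{P}$$

where $w_i>0$ is the area cost coefficient divided by the heat transfer coefficient, and $d_i\ge0$.

The region $\Omega$ is assumed to be a nonempty polytope. It is defined by $Q\ge0$, the heat balances, any further linear specifications, and the requirement that all terminal differences be at least $\mathrm{EMAT}>0$. Its points will be called *designs*. Since the topology is fixed, the approach constraints also apply to exchangers with zero load. Appendix B shows that the hardness result does not depend on this convention.

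Problem (PLM) is obtained by using the logarithmic mean $LM_i$ in place of $\Delta T_i$ in the objective. The global optimum of either problem is denoted by $C^*$.

Exchanger $i$ is said to be of *type* $(w_i,\ell_i,u_i)$, with $0<\ell_i\le u_i$, if both of its terminal differences lie in $[\ell_i,u_i]$ for every design. The best such bounds can be found by linear programming. For an ordered pair of types $i,j$, not necessarily distinct, define

$$R_{ij}(\alpha,\beta)=\frac{\dfrac{w_i\alpha}{\ell_i}+\dfrac{w_j\beta}{u_j}}{\dfrac{w_i\alpha}{\ell_i+\beta}+\dfrac{w_j\beta}{u_j-\alpha}},\qquad 0<\alpha\le u_j-\ell_j,\quad 0<\beta\le u_i-\ell_i. \tag{1}$$

The constant $K$ of a finite set of types is the supremum of 1 and of all the values (1).

The ratio (1) has a simple meaning. Suppose two exchangers with loads $\alpha$ and $\beta$ are adjacent on a stream of unit flowrate. Interchanging them can raise the driving force of the first by $\beta$ while lowering that of the second by $\alpha$. Then $R_{ij}$ is the ratio of their costs before and after the interchange.

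## Motivating Example

In Example 5 of Quesada and Grossmann (1992), a cold stream is heated from 300 K to 400 K by three hot streams in series, which enter at 490, 500 and 550 K. All flowrates are 10 kW/K, the heat transfer coefficients are 1 kW/(m² K), and the cost is 1000 times the area. Thus $Q_1+Q_2+Q_3=1000$ and

$$\Delta T_1=190-\frac{Q_1}{10},\qquad \Delta T_2=200-\frac{Q_1+Q_2}{10},\qquad \Delta T_3=150.$$

The reported optimum is 6,398 and the reported initial lower bound is 6,269.

Although $Q_2\Delta T_2$ is neither convex nor concave, the sum

$$\sum_i Q_i\Delta T_i=190Q_1+200Q_2+250Q_3-\frac{Q_1^2+Q_2^2+Q_3^2}{20}-50{,}000$$

is concave. Its maximum is 157,000, at $Q=(100,200,700)$. By the Cauchy–Schwarz inequality every design has area at least $1000^2/157{,}000$, and hence cost at least 6,369. This removes three quarters of the initial gap without using any variable bounds. The following sections extend the argument to arbitrary networks.

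## Dissipation balance

Let $D_s$ be the total load on process stream $s$, which is linear in $Q$. Take as reference temperature the inlet temperature for a process stream, and the mean of the inlet and outlet temperatures for a utility. Let $\tau_i$ be the reference temperature of the hot side of exchanger $i$ minus that of its cold side. The entransy balance then has the following form.

**Property 1.** For every design,

$$\sum_i Q_i\Delta T_i=\Phi(Q):=\sum_i\tau_iQ_i-\sum_s\frac{D_s^2}{2F_s}. \tag{2}$$

The function $\Phi$ is concave. It is constant on $\Omega$ if there are no utilities and all outlet temperatures are fixed.

*Proof.* $\Delta T_i$ is the mean temperature of the hot side minus that of the cold side, so the sum can be collected by streams. A stage in which a hot stream is cooled from $T$ to $T'$ contributes $F_s(T-T')(T+T')/2$. These terms add up to

$$\tfrac12F_s\left(T_{in}^2-T_{out}^2\right)=T_{in}D_s-\frac{D_s^2}{2F_s}.$$

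In the same way a cold stream contributes $-T_{in}D_s-D_s^2/(2F_s)$. A utility contributes its load times its reference temperature, with a minus sign if it is cold. This gives (2). The contribution of a process stream is constant when $D_s$ is fixed. ∎

## Convex underestimator problem

Let $A_i$ represent the scaled area and $E_i$ the product $Q_i\Delta T_i$. The proposed problem is

$$\begin{aligned}
C_E=\min\;&\sum_i w_iA_i+\sum_{i\in EU}d_iQ_i\\
\text{s.t. }\;&Q_i^2\le A_iE_i,\quad A_i\ge0,\quad \ell_iQ_i\le E_i\le u_iQ_i,\qquad i=1,\dots,n\\
&\sum_iE_i\le\Phi(Q),\qquad Q\in\Omega.
\end{aligned}\tag{NLPE}$$

This is a second order cone program.

The reciprocal $1/LM_i$ is the average of $1/t$ as $t$ runs between the two terminal differences. Since $1/t$ is convex and lies below its chord on $[\ell_i,u_i]$,

$$\frac1{\Delta T_i}\le\frac1{LM_i}\le\frac{\ell_i+u_i-\Delta T_i}{\ell_iu_i}. \tag{3}$$

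**Property 2.** $C_E\le C^*$ for both (P) and (PLM).

*Proof.* For any design, $E_i=Q_i\Delta T_i$ and $A_i=Q_i/\Delta T_i$ are feasible in (NLPE) by Property 1. The objective then equals the cost in (P), which by (3) is at most the cost in (PLM). ∎

**Property 3.** If $(Q,E,A)$ is feasible in (NLPE) with objective value $\hat C$, then the design $Q$ costs at most $K\hat C$ in both (P) and (PLM). In particular, an optimal solution of (NLPE) satisfies

$$C_E\le C^*\le C(Q)\le K\,C_E. \tag{4}$$

*Proof.* Exchangers with $Q_i=0$ can be ignored. So can the utility costs, since they are nonnegative and $K\ge1$. Put $t_i=E_i/Q_i\in[\ell_i,u_i]$, so that $A_i\ge Q_i/t_i$. Divide each load into two nonnegative parts with

$$Q_i^-+Q_i^+=Q_i,\qquad \ell_iQ_i^-+u_iQ_i^+=Q_i\Delta T_i.$$

By (3), the scaled area in either model is at most $Q_i^-/\ell_i+Q_i^+/u_i$. It therefore suffices to prove

$$\sum_iw_i\left(\frac{Q_i^-}{\ell_i}+\frac{Q_i^+}{u_i}\right)\le K\sum_iw_i\frac{Q_i^-+Q_i^+}{t_i}. \tag{5}$$

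Let $\beta_i=t_i-\ell_i$ and $\alpha_j=u_j-t_j$. By (2), the constraint $\sum E_i\le\Phi(Q)$ reads

$$\sum_iQ_i^-\beta_i\le\sum_jQ_j^+\alpha_j=:\Gamma. \tag{6}$$

Suppose $\Gamma>0$. For each pair with $\beta_i>0$ and $\alpha_j>0$, set $m_{ij}=Q_i^-Q_j^+/\Gamma$. Assign to this pair the amount $m_{ij}\alpha_j$ of $Q_i^-$ and the amount $m_{ij}\beta_i$ of $Q_j^+$. This uses up every $Q_i^-$ with $\beta_i>0$, and by (6) it does not exceed any $Q_j^+$. The contributions of the pair to the two sums in (5) are in the ratio $R_{ij}(\alpha_j,\beta_i)\le K$.

The unassigned load belongs either to some $Q_j^+$, or to some $Q_i^-$ with $t_i=\ell_i$. It contributes no more to the left sum than to the right sum. If $\Gamma=0$, then by (6) all the load is of this kind. Hence (5) holds. ∎

For problem (P), these proofs only need $\ell_i\le\Delta T_i\le u_i$, so the driving force bounds of Quesada and Grossmann can be used directly. Their estimators can also be added to (NLPE) without losing (4).

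**Corollary 1.** For rational data and any $\epsilon>0$, a design and a lower bound within a factor $K+\epsilon$ of each other can be computed in polynomial time.

*Proof.* Eliminate $A_i$ by setting it equal to $\max_{\ell_i\le t\le u_i}(2Q_i/t-E_i/t^2)$. Under the bounds on $E_i$ this is its least feasible value. Replace the coupling inequality by the penalty $M\max(0,\sum E_i-\Phi(Q))$, where $M=\max_i w_i/\ell_i^2$.

Since $\sum\ell_iQ_i\le\Phi(Q)$ on $\Omega$, any violation can be removed by lowering the $E_i$, at a cost no greater than the penalty. The problem is thus to minimize a convex Lipschitz function over a rational polytope. The ellipsoid method does this to any prescribed number of digits in polynomial time (Grötschel *et al.*, 1988).

This gives relative accuracy. Either $Q=0$ is feasible and optimal, or $C_E\ge\min_\Omega\sum w_iQ_i/u_i$, which is a positive rational of polynomial length. Property 3 now applies. ∎

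## Value of the constant

**Property 4.** Let $\sigma=\max_j(u_j/\sqrt{w_j})\,/\min_i(\ell_i/\sqrt{w_i})$. Then

$$K\le\min\left\{\frac{(1+\sigma)^2}{4\sigma},\ \max_i\frac{u_i}{\ell_i}\right\}. \tag{7}$$

For a single type with $u/\ell=\kappa$, the constant is $K=(1+\kappa)^2/(4\kappa)$.

*Proof.* Note that $\alpha(\ell_i+\beta)+\beta(u_j-\alpha)=\alpha\ell_i+\beta u_j$. By the Cauchy–Schwarz inequality, the denominator of (1) is therefore at least

$$\frac{(\alpha\sqrt{w_i}+\beta\sqrt{w_j})^2}{\alpha\ell_i+\beta u_j}.$$

With $a=\ell_i/\sqrt{w_i}$, $b=u_j/\sqrt{w_j}$ and $p=\alpha\sqrt{w_i}/(\alpha\sqrt{w_i}+\beta\sqrt{w_j})$, this yields

$$R_{ij}\le\left(\frac pa+\frac{1-p}b\right)\bigl(pa+(1-p)b\bigr)=1+p(1-p)\frac{(a-b)^2}{ab}\le\frac{(a+b)^2}{4ab}.$$

The first bound follows because $1/\sigma\le b/a\le\sigma$. The second follows by comparing the numerator and denominator of (1) term by term. For a single type, the first bound is attained at $\alpha=\beta=(u-\ell)/2$. ∎

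Unequal cost coefficients increase the constant. For two types with the same interval and $w_1/w_2=\rho$, the choice $\alpha=\beta=u-\ell$ gives $K\ge(\rho\kappa+1)/(\rho+\kappa)$. Thus $K\to\kappa$ as $\rho\to\infty$.

The next statement is essentially Kantorovich's inequality combined with Property 1.

**Corollary 2.** Suppose that all exchangers are of one type, there are no utilities, and all outlet temperatures are fixed. Then every design is within the factor $(1+\kappa)^2/(4\kappa)$ of the global optimum.

*Proof.* The total load $Q_T$, which may be assumed positive, and $\Phi$ are constants. Every feasible point of (NLPE) satisfies

$$Q_T^2\le\Bigl(\sum A_i\Bigr)\Bigl(\sum E_i\Bigr)\le\Phi\sum A_i,$$

so $C_E\ge wQ_T^2/\Phi$. Any design attains this value with $E_i=tQ_i$ and $A_i=Q_i/t$, where $t=\Phi/Q_T\in[\ell,u]$. Hence (4) applies to it. ∎

## Term by term underestimators

The networks constructed from here on have no splits, no utilities and fixed outlet temperatures. A stream is specified by its flowrate, its duty, its highest temperature $\theta$, and the list of its exchangers from the hot end to the cold end. All temperatures can be made positive by a common shift.

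Suppose an exchanger joins a hot stream $h$ and a cold stream $c$ with the same flowrate $F$. If $p_h$ and $p_c$ are the total loads listed before it on these streams, then both of its terminal differences equal

$$\theta_h-\theta_c-(p_h-p_c)/F. \tag{8}$$

The arithmetic and logarithmic means then coincide. A network is called *stagewise* if some ordering of all its exchangers agrees with every list. It can then be embedded in the superstructure with one exchanger per stage.

Let $G_i$ be the set of points $(Q_i,\Delta T_i,Q_i/\Delta T_i)$ attained by designs. Let $C_T$ be the minimum of the objective of (NLPE) subject only to $Q\in\Omega$ and $(Q_i,\Delta T_i,A_i)\in\operatorname{conv}G_i$ for all $i$. This is the strongest bound obtainable from valid convex inequalities in the load, driving force and area of single exchangers. It dominates the linear, nonlinear and projected estimators of Quesada and Grossmann, as well as the convex envelopes of the individual ratios.

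For a single type $C^*\le\kappa C_T$, already because of the trivial inequality $A_i\ge Q_i/u_i$. In the worst case the convex hulls add nothing to this.

**Property 5.** For every $\kappa>1$ there is a sequence of networks with the single type $(1,1,\kappa)$ for which $C^*/C_T\to\kappa$, while $C^*/C_E\to1$.

*Proof.* Let $b=\kappa-1$, let $k\ge2$ be an integer, and let all flowrates be 1. For $j=1,\dots,k$, take a hot stream $H_j$ and a cold stream $C_j$ of duty $k+b$, with $\theta(H_j)=1$ and $\theta(C_j)=0$. Join them by $k$ consecutive exchangers, called shells, listed in the same order on both streams.

At its hot end, $C_j$ receives a load $z_j$ from a common hot stream with $\theta=\kappa$. At its cold end, $H_j$ gives heat to a common cold stream with $\theta=1-k-\kappa$. Both common streams have duty $b$ and list their exchangers in the order of $j$. The network is stagewise.

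By the balances, $\sum z_j=b$, the last exchanger of $H_j$ carries $z_j$, and the shells of pair $j$ together carry $k+b-z_j$. By (8), these shells have driving force $1+z_j$. The other two exchangers of the pair have driving forces $\kappa-\sum_{l<j}z_l$ and $1+\sum_{l\le j}z_l$. All these values lie in $[1,\kappa]$, so with $\mathrm{EMAT}=1$ every nonnegative solution of the balances is a design.

The total load is $Q_T=k^2+kb+b$. Evaluating at $z_1=b$ gives $\Phi=Q_T+kb+2b^2$. Therefore

$$k^2+b-2b^2=2Q_T-\Phi\le Q_T^2/\Phi\le C_E\le C^*\le k^2+kb+b. \tag{9}$$

Now take the design with all $z_j=b/k$ and equal shell loads. Each shell has load $1+b/k-b/k^2$ and driving force $1+b/k$. These are the first two coordinates of

$$\frac1k\left(k,\ \kappa,\ \frac k\kappa\right)+\left(1-\frac1k\right)\left(\frac bk,\ 1,\ \frac bk\right).$$

Both points belong to the set $G_i$ of the shell: the first is attained with $z_j=b$, and the second with $z_j=0$. The remaining exchangers have total area at most $2b$. Hence

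$$C_T\le k^2/\kappa+(k+1)b. \tag{10}$$

The result follows from (9) and (10) as $k\to\infty$. ∎

## Optimality of the bound

The hardness proof needs a way of imposing linear equations on the loads through heat balances and approach temperatures alone.

Consider a stagewise *base network* with unit flowrates whose heat balances have a solution. A *mark* is a place in the list of a stream, and its position $p$ is the total load of the base exchangers listed before it. A *tie* consists of a mark on a hot stream and a mark on a cold stream, and its *defect* is $p_c-p_h$. A list of ties is *balanced* if the defects add up to zero for every solution of the heat balances, of any sign.

**Property 6.** Fix rationals $0<\mathrm{EMAT}\le\ell<u$. Given a base network with rational data and a balanced list of ties, streams and exchangers can be added so that the network remains stagewise and the following hold.

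(a) The designs of the new network, restricted to the base exchangers, are exactly the base designs in which every defect is zero. The terminal differences of the base exchangers are unchanged.

(b) The added exchangers are of two kinds. In every design, those of the first kind have zero load and both terminal differences equal to EMAT. Those of the second kind have two equal terminal differences in $[\ell,u]$, and their total load is at most 1.

The construction takes time polynomial in the length of the data and in the spread of the temperatures $\theta$.

The proof is given in Appendix A.

The reduction starts from the label cover problem. An instance is a bipartite graph with $m\ge1$ edges, and a map $\pi_e:\{1,\dots,k\}\to\{1,\dots,k\}$ for each edge $e=(v,v')$, where $v$ is on the left side and $v'$ on the right. A labeling of the vertices satisfies $e$ if $\pi_e$ takes the label of $v$ to the label of $v'$. By Arora *et al.* (1998) and Raz (1998), for every $\gamma>0$ there is a $k\ge2$ for which it is NP-hard to distinguish between the following cases:

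(I) Some labeling satisfies all the edges.

(II) No labeling satisfies more than $\gamma m$ edges.

**Property 7.** Fix a finite set of rational types with constant $K$, and let $1\le\lambda<K$. Unless P = NP, no polynomial time algorithm finds, for every network with these types, a design of cost at most $\lambda C^*$. The same holds for finding a number $C_L$ with $C^*/\lambda\le C_L\le C^*$.

This is true for both (P) and (PLM). It remains true for networks with no splits, no utilities, fixed outlet temperatures, and no constraints other than the heat balances, $Q\ge0$ and one common EMAT.

*Proof.* It may be assumed that $\lambda$ is rational. Choose types 1 and 2, possibly equal, and admissible rationals $\alpha,\beta$ with $R_{12}(\alpha,\beta)>\lambda$. Let $c^+$ and $c^-$ be the numerator and denominator in (1), and let $c'=w_1\alpha\beta/\ell_1^2$. Fix a rational $\gamma>0$ with

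$$c^+-\gamma c'>\lambda c^-. \tag{11}$$

Set $\mathrm{EMAT}=\min(\ell_1,\ell_2)$, and take a label cover instance for this $\gamma$.

*Step 1. Linear system.* Consider nonnegative variables $x_{va}$ with

$$\sum_ax_{va}=1\quad\text{for every vertex }v, \tag{12}$$

$$\sum_{a:\,\pi_e(a)=b}x_{va}+\sum_{a\ne b}x_{v'a}=1\quad\text{for every edge }e=(v,v')\text{ and label }b. \tag{13}$$

In case (I) there is a 0–1 solution. If there is no solution at all, linear programming identifies case (II). It can therefore be assumed that a solution exists.

Given any solution, assign to each right vertex $v'$ a label $b$ that maximizes $x_{v'b}$. Label each left vertex $v$ at random with probabilities $x_{va}$. By (12) and (13), edge $e$ is satisfied with probability $\max_bx_{v'b}$. In case (II), every solution therefore satisfies

$$\sum_{e=(v,v')}\max_bx_{v'b}\le\gamma m. \tag{14}$$

*Step 2. Distributors.* Each equation in (12) and (13) states that some $t$ variables add up to 1. Represent it by hot streams $\hat H,H^1,\dots,H^t$ and cold streams $\hat C,C^1,\dots,C^t$, all of unit flowrate and duty $\alpha$. The cold streams have $\theta=0$, while $\theta(H^a)=\ell_2$ and $\theta(\hat H)=u_2$.

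For each $a$ there are three exchangers, which are denoted by their loads:

- $f_a$ joins $\hat H$ and $C^a$;
- $g_a$ joins $H^a$ and $\hat C$;
- $r_a$ joins $H^a$ and $C^a$.

The lists are $(f_1,\dots,f_t)$ on $\hat H$, $(g_1,\dots,g_t)$ on $\hat C$, $(f_a,r_a)$ on $C^a$, and $(g_a,r_a)$ on $H^a$. For an equation (12), the variables are taken in the order of the labels.

The balances are equivalent to $f_a=g_a=\alpha-r_a$ and $\sum f_a=\alpha$. By (8), the three driving forces are

$$u_2-\sum_{l<a}f_l,\qquad \ell_2+\sum_{l<a}g_l,\qquad \ell_2.$$

These lie in $[\ell_2,u_2]$, and the exchangers are given type 2. The distributor is stagewise and has total load $(t+1)\alpha$.

Each occurrence of a variable in an equation now has its own streams $H^a$ and $C^a$. Place a mark between the two exchangers on each of them. Arrange the occurrences of each variable in a cycle, and tie the hot mark of each occurrence to the cold mark of the next. Since $f_a=g_a$, these ties are balanced. Their defects vanish exactly when all occurrences of the variable carry the same load, which will be written $\alpha x_{va}$.

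*Step 3. Ladders.* Let $N\ge2$ be an integer to be chosen later. For each edge $e=(v,v')$, take hot streams $H_0,\dots,H_N$ and cold streams $C_0,\dots,C_N$ of unit flowrate. The duty is $\alpha$ for $H_0$ and $C_N$, and $\alpha+\beta$ for the others. For each label $a$ introduce

- an exchanger $y_{ja}$ of type 1 joining $H_j$ and $C_j$, for $0\le j\le N$;
- an exchanger $z_{ja}$ of type 2 joining $H_j$ and $C_{j-1}$, for $1\le j\le N$.

Omitting the symbols that are not defined, the lists are

$$H_j:\ (y_{j1},z_{j1},y_{j2},z_{j2},\dots),\qquad C_j:\ (z_{j+1,1},y_{j1},z_{j+1,2},y_{j2},\dots).$$

The ladder is stagewise: take the labels in increasing order, and for each label use the order $y_{Na},z_{Na},y_{N-1,a},\dots,z_{1a},y_{0a}$. Its temperatures are fixed by $\theta(C_0)=0$ and

$$\theta(H_j)-\theta(C_j)=\begin{cases}\ell_1,&j<N\\ \ell_1+\beta,&j=N,\end{cases}\qquad \theta(H_j)-\theta(C_{j-1})=u_2.$$

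Let $\hat H$ and $\hat C$ belong to the distributor of equation (12) for $v'$. Fix a label $a$. On these two streams and on every ladder stream, place a mark just after the exchangers with labels at most $a$. Write

$$Y_j=\sum_{l\le a}y_{jl},\qquad Z_j=\sum_{l\le a}z_{jl},\qquad Z_0=Z_{N+1}=0.$$

The mark has position $Y_j+Z_j$ on $H_j$, and $Y_j+Z_{j+1}$ on $C_j$. Under the heat balances, the marks on $\hat H$ and $\hat C$ have a common position $X$. For every $a$, introduce the following ties.

| Tie | Defect |
|---|---|
| $(H_0,\hat C)$ | $X-Y_0$ |
| $(H_j,C_{j-1})$, $1\le j\le N$ | $Y_{j-1}-Y_j$ |
| $(\hat H,C_N)$ | $Y_N-X$ |
| $(H_j,C_j)$, $1\le j<N$ | $Z_{j+1}-Z_j$ |
| $(H_N,C_0)$ | $Y_0+Z_1-Y_N-Z_N$ |
| $(H_0,C_N)$ | $Y_N-Y_0$ |

The defects add up to zero, so the ties are balanced. They vanish for all $a$ exactly when $y_{ja}=\alpha x_{v'a}$ and $z_{ja}=z_a$ is independent of $j$. The balances of the ladder then reduce to $\sum_a z_a=\beta$. By (8), the driving forces are

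$$\Delta T(z_{ja})=u_2-\alpha x_{v'a},\qquad
\Delta T(y_{ja})=\begin{cases}\ell_1+\sum_{l\le a}z_l,&j=0\\ \ell_1+z_a,&0<j<N\\ \ell_1+\sum_{l\ge a}z_l,&j=N.\end{cases} \tag{15}$$

They lie in $[\ell_2,u_2]$ and $[\ell_1,u_1]$, respectively.

*Step 4. Complete network.* Apply Property 6 to all the distributors, ladders and ties, with $[\ell,u]=[\ell_2,u_2]$. The added exchangers of the second kind are given type 2. Those of the first kind are given whichever of the two types has lower end EMAT.

The designs of the resulting network correspond to the nonnegative solutions $x$ of (12) and (13), together with a vector $z\ge0$ of sum $\beta$ for each ladder. Every exchanger has its stated type and has equal terminal differences, so (P) and (PLM) coincide. The cost outside the ladders is at most

$$C_0=\frac{w_2}{\ell_2}\Bigl(1+\alpha\sum(t+1)\Bigr),$$

where the sum is over the distributors. This number is polynomially bounded and does not depend on $N$.

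*Step 5. Costs.* In case (I), use the 0–1 solution. In each ladder put $z_a=\beta$ for the label $a$ of $v'$. By (15), the loaded exchangers work at $\ell_1+\beta$ and $u_2-\alpha$. Hence

$$C^*\le V:=m(N+1)c^-+C_0. \tag{16}$$

In case (II), consider any design. Since $1/(\ell_1+z)\ge1/\ell_1-z/\ell_1^2$, for each $0<j<N$ the exchangers $y_{ja}$ of a ladder together cost at least

$$\frac{w_1\alpha}{\ell_1}-\frac{w_1\alpha}{\ell_1^2}\sum_ax_{v'a}z_a\ \ge\ \frac{w_1\alpha}{\ell_1}-c'\max_ax_{v'a}.$$

For the same $j$, the exchangers $z_{ja}$ together cost at least $w_2\beta/u_2$. Summing over the ladders and using (14) gives

$$C^*\ge m(N-1)(c^+-\gamma c'). \tag{17}$$

By (11), an integer $N=O(1+C_0)$ can be chosen so that the right side of (17) exceeds $\lambda V$. The spread of the base temperatures is $O(N)$, so the whole construction takes polynomial time.

A design within the factor $\lambda$ costs at most $\lambda V$ in case (I), and more than $\lambda V$ in case (II). A lower bound within the factor $\lambda$ is at most $V$ in case (I), and more than $V$ in case (II). Either one distinguishes the two cases. ∎

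**Corollary 3.** Assume P ≠ NP. For every finite set of rational types, $K$ is the infimum of the factors that can be guaranteed in polynomial time for (P) or (PLM). For networks of one rational type with no utilities and fixed outlets, no polynomial time algorithm has a better worst case factor than the choice of an arbitrary feasible design.

*Proof.* Combine Property 7 with Corollaries 1 and 2. ∎

## Examples

**Example 1.** In the motivating example $\ell_3=u_3=150$, so (NLPE) forces $E_3=150Q_3$. With $q=Q_1+Q_2$ and $d=Q_2-Q_1$, the coupling inequality becomes

$$E_1+E_2\le195q-0.075q^2+5d-\frac{d^2}{40}\le195q-0.075q^2+250.$$

Every $t>0$ gives the valid inequality $A_i\ge2Q_i/t-E_i/t^2$. Therefore

$$A_1+A_2+A_3\ge\frac{2q}t-\frac{195q-0.075q^2+250}{t^2}+\frac{1000-q}{150}.$$

For $t=171.7$, the minimum of this quadratic in $q$ exceeds 6.396. The design $Q=(110.5,\,210.5,\,679)$ has area below 6.398. Thus $6{,}396\le C_E\le C^*\le6{,}398$, a gap of about 0.03% without branching. Quesada and Grossmann (1992) report an initial bound 2.0% below the optimum, and nine nodes for a tolerance of 0.2%.

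**Example 2.** For the network of Property 5 with $\kappa=2$ and $k=100$, inequalities (9) and (10) give

$$C_T\le5{,}101,\qquad 9{,}999\le C_E\le C^*\le10{,}101.$$

The worst case factors for a single type are compared below.

| $\kappa$ | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Convex hulls of the single exchangers | 1.5 | 2 | 3 | 5 | 10 |
| Problem (NLPE) | 1.042 | 1.125 | 1.333 | 1.8 | 3.025 |

## Conclusions

For networks with fixed topology, linear area costs and isothermal mixing, the best factor that can be guaranteed in polynomial time has been determined for every finite set of rational exchanger types, assuming P ≠ NP. It is given by the two-exchanger ratio (1), and it is attained by a convex problem built on the dissipation balance. No other polynomial time relaxation or area target can improve on it in the worst case.

The hard networks are artificial and contain streams with very small flowrates, so the negative result does not describe typical plants. Nor is (NLPE) claimed to dominate the existing estimators on every network. The two can be combined within a branch and bound search, and the practical benefit of doing so remains to be tested. Concave area costs and nonisothermal mixing are not covered by the guarantee.

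## Appendix A. Proof of Property 6

Let $\delta=\mathrm{EMAT}$, let $D$ be the largest duty in the base network, and let $J$ be the number of ties. Each tie is given its own ring of streams, all of flowrate $\eta$ and duty $\eta D$. The number $\eta\le1$ is chosen below.

*Construction.* For a tie between streams $h$ and $c$, put $e=\theta_c-\theta_h+2\delta$ and $d=(\ell+u)/2$. Let $r$ be the least positive integer with $r\ge2|d-e|/(u-\ell)$. Form a path of alternately cold and hot streams $c_0,h_0,c_1,\dots,c_r,h_r$ with

$$\theta(c_0)=\theta_h-\delta,\qquad\theta(h_j)-\theta(c_j)=d,\qquad\theta(h_j)-\theta(c_{j+1})=d+\frac{d-e}r.$$

All these differences lie in $[\ell,u]$, and $\theta(h_r)=\theta_c+\delta$.

Take two copies of the path and identify their ends. This gives a cycle with $2r+1$ hot and $2r+1$ cold streams. Place an exchanger on each edge of the cycle, and call these exchangers alternately *upper* and *lower*. Every ring stream lists its upper exchanger first and its lower exchanger last. These are the exchangers of the second kind.

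Add two *probes*, one joining $h$ to $c_0$ and one joining $h_r$ to $c$. On its base stream each probe is inserted at the mark, and on its ring stream it lies between the upper and lower exchangers. Probes at the same mark are ordered arbitrarily. The probes are the exchangers of the first kind.

The network remains stagewise. Take all upper exchangers first, then the base order with the probes inserted, and then all lower exchangers.

*The probes carry no heat.* Consider any design of the new network. The overall balance of a ring shows that its two probes have the same load $q$. Let $S$ be the sum of $q$ over all ties.

One of the two paths from $c_0$ to $h_r$ starts with an upper exchanger. It has odd length, so it also ends with one. The balances of its interior streams give all its upper exchangers the same load, say $\eta\xi$.

At the hot end of the first probe, the ring stream has temperature $\theta_h-\delta-\xi$, and stream $h$ has temperature at most $\theta_h-p_h$. At the cold end of the second probe, the ring stream has temperature $\theta_c+\delta-\xi-q/\eta$, and stream $c$ has temperature at least $\theta_c-p_c-S$. The approach constraints therefore imply

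$$p_h\le\xi,\qquad \xi+q/\eta\le p_c+S. \tag{A1}$$

The sum of the defects vanishes on the nonempty affine space defined by the base balances. Hence there is an identity in the base loads,

$$\sum_{\text{ties}}(p_c-p_h)=\sum_s\mu_s\,(\text{base load on }s-\text{duty of }s), \tag{A2}$$

whose rational coefficients can be found by Gaussian elimination. Let $B=\max_s|\mu_s|$.

In the new network, each bracket on the right of (A2) is minus the probe load on $s$. The right side is thus at most $2BS$. Summing (A1) over the ties gives

$$S/\eta\le(2B+J)S.$$

Choose $\eta$, of polynomial length, so that $1/\eta>2B+J$ and $\eta D\sum_{\text{ties}}(2r+1)\le1$. The first condition forces $S=0$. The second bounds the total ring load by 1.

*Description of the designs.* Since $S=0$, the base loads form a base design with unchanged terminal differences. By (A1) every defect is nonnegative. The defects add up to zero, so $p_h=\xi=p_c$ for every tie.

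All upper exchangers of the ring now carry $\eta\xi$, and all lower exchangers carry $\eta(D-\xi)$. By (8), both terminal differences of a ring exchanger equal the difference of the temperatures $\theta$ of its streams, which lies in $[\ell,u]$. Both terminal differences of a probe equal $\delta$.

Conversely, take a base design with zero defects, and put $\xi=p_h\in[0,D]$ for each tie. The loads just described then satisfy all the constraints of the new network. ∎

## Appendix B. Networks without idle exchangers

Property 7 also holds if $Q_i\ge0$ is replaced by a common lower bound $Q_i\ge\zeta>0$, given as part of the data, so that no exchanger can be idle.

By continuity of (1), the construction can be carried out with intervals $[\ell_i+\epsilon,u_i-\epsilon]$ for types 1 and 2, for some small fixed $\epsilon>0$. Let the resulting network have $n$ exchangers and feasible region $\Omega$. Increase the duty of each stream by $\zeta$ times its number of exchangers, keeping $\theta$ fixed. Require $Q_i\ge\zeta$, and lower EMAT by $n\zeta/\eta$.

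Adding $\zeta$ to every load changes each terminal difference by at most $n\zeta/\eta$. Every old design therefore gives a new one. Conversely, subtracting $\zeta$ from the loads of a new design gives a nonnegative solution of the old balances that violates the old approach constraints by at most $2n\zeta/\eta$.

For a feasible rational system of linear inequalities, a point that violates each inequality by at most $\nu$ lies within distance $M\nu$ of a solution. The constant $M$ has length polynomial in that of the system (Schrijver, 1986, Section 10.4). Hence every new design lies within $M'\zeta$ of $\Omega$, with $M'$ of polynomial length.

On the ranges concerned, the terminal differences and both cost functions are Lipschitz with constants of polynomial length. A number $\zeta$ of polynomial length can thus be chosen so that all terminal differences stay in the original intervals, and the gap between (16) and (17) remains greater than the factor $\lambda$. ∎
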